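# Approximate strong subdifferential calculus in the Löwner order: the sum rule and operator convexity on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the exact sum formula for approximate strong subdifferentials of mappings whose values are self-adjoint operators, ordered by the Löwner cone. We consider two convex mappings on the same open interval, with no smoothness assumption. We prove that the formula holds for all their matrix amplifications if and only if either the mappings are linearly dependent modulo affine mappings, or all their quadratic forms are operator convex functions. For the second class we also obtain a composition rule and approximate optimality conditions. For scalar $C^2$ functions of at least two variables whose sum has a positive definite Hessian, only the first alternative remains.

**Keywords.** Approximate strong subdifferential, Löwner order, Operator convex function, Optimality conditions.

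## 1 Introduction

Approximate optimality conditions in vector optimization rest on exact rules for approximate subdifferentials. The basic rule is Théra's formula [2] for two mappings that are convex with respect to a cone $K$,

$$\partial^s_\varepsilon(f+g)(\bar x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\in K\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\partial^s_{\varepsilon_1}f(\bar x)+\partial^s_{\varepsilon_2}g(\bar x),\qquad\forall\varepsilon\in K.\tag{1.1}$$

Laghdir and Rekouane [3] obtained its companion for a nondecreasing outer mapping $g$,

$$\partial^s_\varepsilon(f+g\circ h)(\bar x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2,\varepsilon_3\in K\\ \varepsilon_1+\varepsilon_2+\varepsilon_3=\varepsilon}}\{\partial^s_{\varepsilon_1}f(\bar x)+\partial^s_{\varepsilon_2}(B\circ h)(\bar x),\ B\in\partial^s_{\varepsilon_3}g(h(\bar x))\}.\tag{1.2}$$

Recently, Echchaabaoui and Laghdir [1] carried both formulas over to set-valued mappings.

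These results require an order complete range, as the Hahn–Banach theorem does [5]. This leaves out the Löwner order of semidefinite optimization, which is not a lattice order [4]. For that order, Dolgopolik [6] showed that (1.1) can fail for $\varepsilon=0$, and that it holds for $\varepsilon=0$ when one summand is differentiable.

Our main objective is to determine the pairs for which the whole formula (1.1) holds in the Löwner order. Let $f,g$ be convex mappings from one open interval into the self-adjoint operators on a complex Hilbert space. Theorem 3.2 states that $f\otimes\mathbf 1_n$ and $g\otimes\mathbf 1_n$ satisfy (1.1) for every $n$ if and only if one of the following holds:

- $f$ and $g$ are linearly dependent modulo affine mappings;
- all the functions $\langle f(\cdot)v,v\rangle$ and $\langle g(\cdot)v,v\rangle$ are operator convex.

Thus, outside the trivial case, the formula for a single pair forces real analyticity. In particular, for finite convex functions $\varphi,\psi$ on $\mathbb R$ and an infinite-dimensional space, (1.1) holds for $\varphi\mathbf 1$ and $\psi\mathbf 1$ only in the trivial case.

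The sufficiency part is close to known theory. It uses Kraus's divided differences [7], and it is related to the matricial separation and duality theorems of Wittstock [11] and Winkler [12]. For scalar functions, the value function of Lemma 2.2 is Matsumoto's maximal $f$-divergence [10]. Its dual formula and its evaluation for operator convex functions are due to him. The main new part is the necessity. We prove it by bordering affine minorants with new rows and columns, an operation familiar from dilation theory [13].

We do not classify pairs at a fixed matrix size, or pairs with different domains. In several variables we treat only the scalar $C^2$ case with positive definite Hessian. Our set-valued mappings are those whose values have a least element.

Section 2 fixes the notation and two reformulations of (1.1). Section 3 contains the classification and the composition rule. Section 4 applies the calculus to a constrained problem in one variable.

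## 2 Preliminaries

Throughout, $H$ is a complex Hilbert space, $Y$ is the space of bounded self-adjoint operators on $H$, and $K$ is the cone of positive operators. We write $\le$ for the induced order, $\mathbf 1$ for the identity, and $\mathbb H_n$ for $Y$ when $H=\mathbb C^n$. The letter $I$ denotes an open interval, bounded or not. Mappings take the value $+\infty_Y$ outside their domains. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** [1] For $F:\mathbb R^d\rightrightarrows Y$, $(\bar x,\bar y)\in\operatorname{gr}F$ and $\varepsilon\in K$, put

$$\partial^s_\varepsilon F(\bar x,\bar y):=\{T\in L(\mathbb R^d,Y):\ T(x-\bar x)\le y-\bar y+\varepsilon,\ \forall(x,y)\in\operatorname{gr}F\}.$$

For a single-valued $f$ we take $\bar y=f(\bar x)$. We say that $F$ is *generated by* $f$ if they have the same domain and $f(x)\in F(x)\subseteq f(x)+K$ on it.

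**Definition 2.2.** A pair $(f,g)$ of $K$-convex mappings is said to be

1) *additive*, if (1.1) holds at every $\bar x\in\operatorname{dom}f\cap\operatorname{dom}g$;
2) *completely additive*, if $(f\otimes\mathbf 1_n,g\otimes\mathbf 1_n)$ is additive for every $n$;
3) *dependent*, if a nontrivial linear combination of $f$ and $g$ is affine.

**Definition 2.3.** A function $\varphi:I\to\mathbb R$ is *operator convex* if $A\mapsto\varphi(A)$ is convex on the Hermitian matrices of each size with spectrum in $I$. We call $f:I\to Y$ a *Kraus mapping* if $\langle f(\cdot)v,v\rangle$ is operator convex for every $v\in H$.

We shall use the following classical facts.

**Theorem 2.1.** [7, 8, 9] *Let $\varphi$ be operator convex on $I$.*

*(i) If $0\in I$, there is a unique finite positive measure $\mu$ on the compact interval $\{\tau:\tau x<1,\ \forall x\in I\}$ such that*

$$\varphi(x)=\varphi(0)+\varphi'(0)x+\int\frac{x^2}{1-\tau x}\,d\mu(\tau).\tag{2.1}$$

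*(ii) For finitely many $x_j\in I$ and positive matrices $U_j$ with sum $\mathbf 1$, one has $\varphi(\sum x_jU_j)\le\sum\varphi(x_j)U_j$.*

**Example 2.1.** For $a_i\in K$, the mapping $x^2a_1+x^{-1}a_2-\sqrt x\,a_3+(x\log x)a_4$ is a Kraus mapping on $(0,\infty)$. The $a_i$ need not commute. By (2.1), the Kraus mappings on $\mathbb R$ are the $K$-convex polynomials of degree at most two.

Let $\mathcal A(f)$ be the set of affine mappings $\ell$ with $\ell\le f$.

**Lemma 2.1.** *Formula (1.1) at one point $\bar x$ is equivalent to*

$$\mathcal A(f+g)=\mathcal A(f)+\mathcal A(g).\tag{2.2}$$

*The same holds for the set-valued form of (1.1) in [1], for mappings generated by $f$ and $g$.*

*Proof.* If $F$ is generated by $f$, then $T\in\partial^s_\varepsilon F(\bar x,\bar y)$ if and only if $\bar y-\varepsilon+T(\cdot-\bar x)\in\mathcal A(f)$. Every $\ell\in\mathcal A(f)$ has this form, with $\varepsilon=\bar y-\ell(\bar x)\in K$. This correspondence respects sums. □

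**Remark 2.1.** Additivity is unchanged by adding affine mappings and by invertible congruences. If $\ell=\ell_1+\ell_2$ is a splitting as in (2.2), then $\ell-g\le\ell_1\le f$. When the common domain has interior points, this bounds the coefficients of $\ell_1$. Hence splittings pass to limits, by compactness of bounded sets in the weak operator topology.

Let $A\in\mathbb H_n$ have its spectrum in $I$. A *resolution* of $A$ is a finite family $(x_j,v_j)\in I\times\mathbb C^n$ with $\sum v_jv_j^*=\mathbf 1$ and $\sum x_jv_jv_j^*=A$. For any $F:I\to\mathbb H_n$ having an affine minorant, put

$$\operatorname{val}(F,A):=\inf\sum_j\langle F(x_j)v_j,v_j\rangle,$$

where the infimum runs over all resolutions of $A$. For $\ell(x)=xT_1+T_0$, put $L_A(\ell):=\operatorname{tr}(AT_1+T_0)$.

**Lemma 2.2.** *(i) Resolutions with $2n^2+1$ terms suffice in the infimum, the value is continuous in $A$, and*

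$$\operatorname{val}(F,A)=\max_{\ell\in\mathcal A(F)}L_A(\ell).$$

*In particular, $\operatorname{val}(f+g,A)=\operatorname{val}(f,A)+\operatorname{val}(g,A)$ for an additive pair on $I$.*

*(ii) For a convex function $\varphi$ and a positive definite matrix $G$, one has $\operatorname{val}(\varphi G,A)\le\operatorname{tr}(G\varphi(A))$. Equality holds for all $n,A,G$ if and only if $\varphi$ is operator convex.*

*Proof.* (i) The bound on the number of terms is Carathéodory's theorem. Let $p(U,B)$ be the same infimum with $(\mathbf 1,A)$ replaced by $(U,B)$. It is sublinear and has a linear minorant. By simultaneous diagonalization it is finite near $(\mathbf 1,A)$, so it is continuous there and has a subgradient $(T_0,T_1)$. Testing on families with one term shows that $\ell=xT_1+T_0\le F$, and $L_A(\ell)=p(\mathbf 1,A)$. Conversely, $L_A(\ell)=\sum\langle\ell(x_j)v_j,v_j\rangle$ for every affine $\ell$ and every resolution.

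(ii) The spectral resolution gives the inequality, and Theorem 2.1 (ii) gives equality for operator convex $\varphi$. For the converse, resolve a convex combination of two matrices by mixing their spectral resolutions. □

## 3 Strong subdifferential calculus rules

We first prove the sum rule for Kraus mappings and show that there is no other nontrivial completely additive pair on an interval. We then turn to composition.

### 3.1 Addition

Let $(v_j)$ be a basis of $\mathbb C^n$ and let $\lambda_1,\dots,\lambda_n$ be nodes in the domain of $F$. We say that $\ell$ *interpolates* $F$ if $\langle\ell(\lambda_j)v_j,v_j\rangle=\langle F(\lambda_j)v_j,v_j\rangle$ for all $j$.

**Lemma 3.1.** *(i) For every basis and all nodes, a Kraus mapping $f:I\to\mathbb H_n$ has an interpolating affine minorant.*

*(ii) Let $J=(\alpha,\beta)$ and $F:J\to\mathbb H_n$. Let $\mathcal S\subseteq\mathcal A(F)$ be closed and convex, and suppose that it contains an interpolant of $F$ for every basis and all nodes. Suppose also that, for $B\in K$, it is stable under adding $-B$, and under adding $(x-\beta)B$ and $(\alpha-x)B$ whenever these endpoints are finite. Then $\mathcal S=\mathcal A(F)$.*

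*Proof.* (i) Assume $0\in I$. By uniqueness and polarization, $f$ has the form (2.1) with a positive matrix-valued measure $\mu$. Define $\langle\ell(\cdot)v_j,v_i\rangle$ as the affine function that agrees with $\langle f(\cdot)v_j,v_i\rangle$ at $\lambda_i$ and $\lambda_j$, taking the tangent if these nodes coincide.

The second divided difference of $x^2/(1-\tau x)$ at $\lambda_i,\lambda_j,x$ is $[(1-\tau\lambda_i)(1-\tau\lambda_j)(1-\tau x)]^{-1}$. Hence, for $v=\sum t_jv_j$,

$$\langle(f-\ell)(x)v,v\rangle=\int\frac{\langle d\mu(\tau)v_\tau,v_\tau\rangle}{1-\tau x}\ge0,\qquad v_\tau:=\sum_j\frac{t_j(x-\lambda_j)}{1-\tau\lambda_j}v_j.$$

(ii) Suppose $\ell_0\in\mathcal A(F)\setminus\mathcal S$. Choose $L(xT_1+T_0)=\operatorname{tr}(U_1T_1+U_0T_0)$ with $\sup_{\mathcal S}L<L(\ell_0)$. Stability gives $U_0\ge0$ and $\alpha U_0\le U_1\le\beta U_0$, where infinite bounds are omitted.

Add to $L$ a small positive multiple of $\ell\mapsto\operatorname{tr}\ell(x_0)$, with $x_0\in J$. The separation persists and these inequalities become strict. Simultaneous diagonalization now gives $L(\ell)=\sum\langle\ell(\lambda_j)v_j,v_j\rangle$ for a basis $(v_j)$ and nodes in $J$. An interpolant $\ell\in\mathcal S$ then satisfies $L(\ell)\ge L(\ell_0)$, a contradiction. □

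**Theorem 3.1.** *Let $f$ and $g$ be Kraus mappings on open intervals $I_1$ and $I_2$ with $I_1\cap I_2\neq\emptyset$. Then $(f,g)$ is completely additive.*

*Proof.* Amplifications of Kraus mappings are Kraus mappings, so it suffices to prove additivity.

Let $\dim H<\infty$. The convex set $\mathcal S=\mathcal A(f)+\mathcal A(g)$ is closed by Remark 2.1, and it contains the required interpolants of $f+g$ by Lemma 3.1 (i). It has the stability property, since each endpoint of $I_1\cap I_2$ is an endpoint of $I_1$ or $I_2$. Thus (2.2) holds.

In general, split the compression of $\ell\in\mathcal A(f+g)$ to each finite-dimensional subspace. These splittings are uniformly bounded by Remark 2.1. A weak cluster point along the net of subspaces splits $\ell$. □

We can now state our main result.

**Theorem 3.2.** *Let $f,g:I\to Y$ be $K$-convex. Then $(f,g)$ is completely additive if and only if it is dependent or both $f$ and $g$ are Kraus mappings.*

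The core of the proof is the scalar case. Until the end of Proposition 3.2, $(\varphi,\psi)$ is a completely additive pair of convex functions on $I$, and $\chi:=\varphi+\psi$ is not affine. By congruence, for every positive definite $G$ and every affine $\ell$,

$$P=\chi G-\ell\ge0\ \Longrightarrow\ \text{there is }P'=\varphi G-\ell'\text{ with }\ell'\text{ affine and }0\le P'\le P.\tag{3.1}$$

Both $\varphi$ and $\psi$ are differentiable wherever $\chi$ is, and affine wherever $\chi$ is.

Let $\Sigma$ be the set of points of $I$ near which $\chi$ is not affine, and put $w:=1+|x|+|\chi|$. Call $y\in I$ *good* if there is an affine function $a_y$ such that $\beta_y:=\chi-a_y$ vanishes at $y$ and satisfies $\beta_y(x)\ge c(x-y)^2$ near $y$.

**Lemma 3.2.** *The good points are dense in $\Sigma$. If $y$ is good, then $\beta_y\ge cw$ outside any given neighborhood of $y$, and $(x-y)^2\le Cw\beta_y$ on $I$.*

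*Proof.* Suppose $\chi$ is not affine on $[p,q]$, and let $a$ be its chord. For small $\delta>0$, the function $\chi-a-\delta(x-p)(x-q)$ has a negative minimum on $[p,q]$. The minimum is attained at an interior point, and that point is good.

Away from a good point $y$, convexity gives $\beta_y\ge c(1+|x|)$. Since $|\chi|\le\beta_y+C(1+|x|)$, both estimates follow. □

In particular, subtracting an affine function from a non-affine convex function $\chi$, we can always arrange that $\chi\ge c(1+|x|)$.

**Proposition 3.1.** *If $\chi$ is differentiable and $(\varphi,\psi)$ is not dependent, then $\varphi$ and $\psi$ are operator convex.*

*Proof.* We may assume $\chi\ge c(1+|x|)$. Then $|\varphi|\le C\chi$. Let $a'_y$ be the tangent of $\varphi$ at $y$, and put $\beta'_y:=\varphi-a'_y$.

*Step 1: witnesses.* Call a set of three good points a *witness* if there is no $\rho\in\mathbb R$ for which $a'_y-\rho a_y$ is the same at all three.

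Distinct good points have distinct tangents $a_y$. If there were no witness, one $\rho$ would therefore make $a'_y-\rho a_y$ equal to a fixed affine function $a$ for all good $y$. Then $\varphi-\rho\chi-a$ and its derivative would vanish on $\Sigma$. This function is affine on each component of $I\setminus\Sigma$, so it would be zero, contrary to our assumption.

Hence a witness exists. Being a witness is an open condition on triples of good points, and $\Sigma$ has no isolated points. So there are arbitrarily many disjoint witnesses.

*Step 2: a bordered minorant.* Fix $A\in\mathbb H_n$ with spectrum in $I$, a positive definite $G\in\mathbb H_n$, and $\theta\in(0,1)$. Put $N=2n^2+1$, and let $E$ be a union of $N+1$ disjoint witnesses. By Lemma 3.2, for small $s>0$,

$$F(x):=\chi(x)G-s^2\sum_{y\in E}\frac{(x-y)^2}{\beta_y(x)}\mathbf 1\ \ge\ \theta\chi(x)G.$$

Here and below, a quotient by $\beta_y(x)$ is read as $0$ at $x=y$. Choose $\ell\in\mathcal A(F)$ with $L_A(\ell)=\operatorname{val}(F,A)$.

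Define a block matrix $P$, indexed by $\{\ast\}\cup E$, by

$$P_{\ast\ast}=\chi G-\ell,\qquad P_{yy}=\beta_y\mathbf 1,\qquad P_{\ast y}=P_{y\ast}=s(x-y)\mathbf 1,$$

with all other blocks zero. Its Schur complement is $F-\ell\ge0$, so $P\ge0$. Let $P'$ be given by (3.1).

The block row $y$ of $P'$ vanishes at $x=y$, and the off-diagonal blocks of $P'$ are affine. Since $\varphi$ is differentiable, it follows that

$$P'_{yy}=\beta'_y\mathbf 1,\qquad P'_{y\ast}=s(x-y)Z_y,\qquad P'_{y\tilde y}=0\quad(y\ne\tilde y),$$

for some constant matrices $Z_y$.

*Step 3: the contact vectors are eigenvectors.* Take a minimizing sequence of resolutions $(x_j^k,v_j^k)_{j\le N}$ for $\operatorname{val}(F,A)$. Then, for each $j$,

$$\langle(F-\ell)(x_j^k)v_j^k,v_j^k\rangle\to0.\tag{3.2}$$

The vectors $u_j^k:=\chi(x_j^k)^{1/2}v_j^k$ are bounded. After passing to a subsequence, $u_j^k\to u_j$, the points $x_j^k$ converge in $[-\infty,\infty]$, and $e[j]:=\lim_k e(x_j^k)/\chi(x_j^k)$ exists for all $e\in\operatorname{span}\{1,x,\varphi,\chi\}$.

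Put $\Lambda(e):=\sum_je[j]u_ju_j^*$. This linear mapping is positive, and

$$\Lambda(1)=\mathbf 1,\qquad\Lambda(x)=A,\qquad\theta\operatorname{tr}(G\Lambda(\chi))\le\operatorname{val}(F,A)\le\operatorname{val}(\chi G,A).\tag{3.3}$$

One of our witnesses, say $W$, contains none of the $N$ limits of the points $x_j^k$. Let $y\in W$ and $u_j\ne0$. Lemma 3.2 gives $\beta_y[j]>0$. We also have $(x-y)[j]\neq0$. Otherwise $(1+|x_j^k|)/\chi(x_j^k)\to0$, and the lower limit in (3.2) would be at least $\theta\langle Gu_j,u_j\rangle>0$.

At $x=x_j^k$, let $\tilde u$ be the vector with $\ast$-component $u_j^k$ and with $\tilde y$-component $-s(x-\tilde y)u_j^k/\beta_{\tilde y}(x)$ for each $\tilde y\in E$. Then (3.2) says that $\langle\chi^{-1}P\tilde u,\tilde u\rangle\to0$. Since $0\le\chi^{-1}P'\le\chi^{-1}P\le C\mathbf 1$, we get $\chi^{-1}P'\tilde u\to0$. The $y$-component of this relation gives

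$$Z_yu_j=\frac{\beta'_y[j]}{\beta_y[j]}\,u_j\qquad(y\in W).\tag{3.4}$$

*Step 4: conclusion.* By (3.4), $Z_y=Z_y\Lambda(1)$ is Hermitian and $\Lambda(\beta'_y)=Z_y\Lambda(\beta_y)$. The $u_j$ span $\mathbb C^n$. Hence $\mathbb C^n$ is the orthogonal sum of the joint eigenspaces of the $Z_y$, $y\in W$, and these subspaces reduce every $\Lambda(e)$. On one of them, where $Z_y=\rho_y\mathbf 1$, we have

$$\Lambda(\varphi)=\rho_y\Lambda(\chi)+(a'_y-\rho_ya_y)(A)\qquad(y\in W).$$

If $\mathbf 1,A,\Lambda(\chi)$ were linearly independent on this subspace, comparison of coefficients would show that $W$ is not a witness. So they are linearly dependent on each joint eigenspace. Therefore $\Lambda(\chi)$ commutes with $A$.

Let $v$ be a common unit eigenvector, with $Av=\lambda v$. Applying $\Lambda$ to the difference between $\chi$ and its tangent at $\lambda$ gives $\langle\Lambda(\chi)v,v\rangle\ge\chi(\lambda)$. Thus $\Lambda(\chi)\ge\chi(A)$. Using (3.3) and letting $\theta\to1$, we obtain

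$$\operatorname{tr}(G\chi(A))\le\operatorname{val}(\chi G,A)=\operatorname{val}(\varphi G,A)+\operatorname{val}(\psi G,A).$$

So equality holds in Lemma 2.2 (ii) for both $\varphi$ and $\psi$. □

At a point of nondifferentiability the block $P'_{yy}$ is no longer determined, and a different argument is needed.

**Proposition 3.2.** *If $\chi$ is not differentiable, then $(\varphi,\psi)$ is dependent.*

*Proof.* Let $\bar I$ consist of $I$ and of those ends of $I$, finite or not, at which $\chi/(1+|x|)$ has a finite limit. By convexity, $\varphi/(1+|x|)$ also has a finite limit at such an end $p$. For a linear combination $e$ of $1,x,\varphi,\chi$ with matrix coefficients, we define $e(p)$ as the limit of $e/(1+|x|)$. Inequalities on $I$ then extend to $\bar I$.

We regard affine mappings as linear mappings of $z=(1,x)$. Each $p\in\bar I$ gives a nonzero vector $z_p\in\mathbb R^2$. Distinct points give non-proportional vectors, except for the pair $\pm\infty$.

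*Step 1: three contacts determine the splitting.* Let $P=\chi G-\ell$ be real symmetric of order two. Suppose that it has rank one at $p_1,p_2,p_3\in\bar I$, with kernel vectors $v_1,v_2,v_3$. Suppose also that the $v_i$ are pairwise non-proportional, and likewise the $z_{p_i}$.

The matrices $P(p_i)$ are linearly independent. Hence the three evaluations are independent on $\operatorname{span}\{1,x,\chi\}$. So there are a unique $\rho$ and a unique affine $a$ such that

$$D:=\varphi-\rho\chi-a$$

vanishes at $p_1,p_2,p_3$. We claim that every Hermitian $P'=\varphi G-\ell'$ with $\ell'$ affine and $P'(p_i)v_i=0$ satisfies

$$P'=\rho P+DG.\tag{3.5}$$

Indeed, the difference of the two sides is affine, and its value at $p_i$ is a multiple of $P(p_i)$. The three values of an affine mapping satisfy a linear relation with nonzero coefficients. Hence they all vanish.

*Step 2: $\Sigma$ has at most two points.* If $\Sigma=\{y\}$, both functions are multiples of $|x-y|$ modulo affine functions, and we are done.

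If $\Sigma$ has two points, let $u_1,u_2,u_3\ge0$ be the differences between $\chi$ and its three affine pieces, from left to right. Rescale $u_1$ and $u_3$ by positive factors so that $u_4:=u_1+u_3-u_2$ vanishes at both ends of $I$. It is positive on $\Sigma$, so $u_4\ge0$. For $t\in(0,\pi/2)$ put

$$P=(u_1+u_3)\mathbf 1+\begin{pmatrix}(u_1-u_3)\cos t&(u_2-u_4)\sin t\\(u_2-u_4)\sin t&-(u_1-u_3)\cos t\end{pmatrix}\ge0.$$

For small $t$, its $\chi$-coefficient $G$ is positive definite. The matrix $P$ has rank one at the two ends and at the two points of $\Sigma$, with four distinct kernels.

Apply (3.1), and then (3.5) with the left end and the two points of $\Sigma$. The kernel at the right end forces $D$ to vanish there as well. Hence $D=0$.

From now on $\Sigma$ has at least three points.

*Step 3: a minorant with three nondegenerate contacts.* After a translation, a rescaling and the subtraction of an affine function, we have $\chi(0)=0$ and $\chi'_\pm(0)=\pm1$. Thus $\chi\ge|x|$.

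Fix $s>1$. If $I=\mathbb R$, require also $s<b_+b_-$, where $b_\pm=\lim_{x\to\pm\infty}\chi/|x|\in[1,\infty]$. This is possible because $\chi\neq|x|$. Put $\Phi=\chi-sx^2/\chi$, with $\Phi(0)=0$. Then $\Phi\ge(1-s)|x|$, and $\Phi\sim(1-s)|x|$ at $0$.

The function $\Phi$ has an affine minorant $q_0$. This is clear if $I\ne\mathbb R$. If $I=\mathbb R$, it holds because the asymptotic slopes of $\Phi$ satisfy

$$-b_-+s/b_-<b_+-s/b_+.\tag{3.6}$$

Choose $r_0,\gamma>0$ with $\Phi(\pm r_0)\le-2\gamma$. For $0<r<r_0$ and $0<\eta<\min(r/2,1/(2s))$, consider

$$\Phi_\eta:=\chi-\frac{sx^2}{\chi-\eta}\quad\text{on }I_r:=\{x\in I:|x|\ge r\}.$$

We have $\Phi-2s\eta\le\Phi_\eta\le\Phi$. Let $q$ be an affine minorant of $\Phi_\eta$ on $I_r$ for which $q(0)$ is maximal. The bounds $q(0)\ge q_0(0)-1$ and $q(\pm r_0)\le-2\gamma$ show that $q$ exists, that $q(0)\le-2\gamma$, and that its coefficients are bounded independently of $r$ and $\eta$. We can therefore fix $r$ so small that

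$$\Phi-q\ge\gamma\quad\text{on }[-r,r],\text{ for all }\eta.\tag{3.7}$$

The infimum of $(\Phi_\eta-q)/(1+|x|)$ is zero on each half of $I_r$. Otherwise we could add to $q$ a small positive multiple of $r+x$ or of $r-x$. Hence

$$P_\eta:=\begin{pmatrix}\chi-\eta&\sqrt s\,x\\ \sqrt s\,x&\chi-q\end{pmatrix},$$

which is positive semidefinite on $I_r$, has rank one at two points $p_1\le-r$ and $p_2\ge r$ of $\bar I$. By (3.6), these points are not both infinite.

The kernel vectors are $v_i=(-\kappa_i,1)$, where $\kappa_i$ is the value, or the limit, of $\sqrt s\,x/(\chi-\eta)$ at $p_i$. At these points $\chi-q\le2s|x|$, so $|x|/2\le\chi-\eta\le C|x|$. Thus $\kappa_1<0<\kappa_2$ and $c\le|\kappa_i|\le C$, uniformly in $\eta$.

Define a real matrix $R$ by $Rv_1=v_1$ and $Rv_2=-v_2$. It is bounded uniformly in $\eta$, and the second coordinate of $R(1,0)$ is $2/(\kappa_2-\kappa_1)$. Since $P_\eta(0)=\operatorname{diag}(-\eta,-q(0))$, the first diagonal entry of $R^TP_\eta(0)R$ is at least $c$ for small $\eta$. Consequently, the determinant at $x=0$ of

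$$P:=P_\eta+\tau R^TP_\eta R$$

is negative for $\tau=0$ and positive for $\tau=\sqrt\eta$. Choose $\tau\in(0,\sqrt\eta)$ so that it vanishes. Then $P=\chi G-\ell$ with $G=\mathbf 1+\tau R^TR$, and $P(p_i)v_i=0$ for $i=1,2$.

Both $\det P$ and $\chi(\chi-q)-sx^2$ are polynomials in $(x,\chi)$ without constant term, and their coefficients differ by $O(\sqrt\eta)$. By (3.7), for small $\eta$ we get $\det P\ge\gamma|x|/2$ on $[-r,r]$. The second diagonal entry of $P$ is positive there, so

$$P(x)\ge c|x|\mathbf 1\quad\text{on }[-r,r].\tag{3.8}$$

The kernel vector $v_3$ of $P(0)$ is close to $(1,0)$. Fix such an $\eta$ and put $p_3=0$. Then $P\ge0$ on $I$, and Step 1 applies.

Up to a scalar, there is exactly one nonzero linear mapping $\nu:\mathbb R^2\to\mathbb R^2$ with $\nu(z_{p_i})\in\mathbb Rv_i$ for $i=1,2,3$, and it is invertible. Let $m$ be $\nu$ followed by a rotation through a right angle. The affine mappings $m'$ into $\mathbb C^2$ with $m'(p_i)\perp v_i$ for $i=1,2,3$ are exactly the multiples of $m$. We claim that

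$$mm^T\le CwP\ \text{ on }I,\qquad P(y)\text{ is invertible for }y\in I\setminus\{p_1,p_2,p_3\}.\tag{3.9}$$

On $[-r,r]$, inequality (3.8) gives $P(0)\le CP(x)$. Since $m(0)\in\operatorname{ran}P(0)$ and $m(x)=m(0)+O(|x|)$, the claim holds there.

On $I_r$, put $\sigma_i=\langle P_\eta v_i,v_i\rangle$ for $i=1,2$. From $P\ge\tau(P_\eta+R^TP_\eta R)$ we get

$$\langle Pv,v\rangle\ge2\tau(t_1^2\sigma_1+t_2^2\sigma_2)\qquad\text{for }v=t_1v_1+t_2v_2.$$

The function $e_i:=\langle P_\eta v_i,(1,\kappa_i)\rangle$ is affine and vanishes at $p_i$. It is not zero, since $e_i(0)=\kappa_i(\eta-q(0))$. Hence $\langle m,v_i\rangle$ is a multiple of $e_i$. Finally, $e_i^2\le C\|P_\eta\|\sigma_i\le Cw\sigma_i$. This proves (3.9).

*Step 4: $D$ vanishes on $\Sigma$.* Let $y\notin\{p_1,p_2,p_3\}$ be a good point. Put

$$\xi:=P(y)^{-1}m(y)\ne0,\qquad k:=m-P\xi.$$

By (3.9), $kk^T\le CwP$. Near $y$, the matrix $P$ is invertible and $k=O(|x-y|)$. Lemma 3.2 therefore gives $kk^T\le M\beta_yP$ on $I$ for large $M$. Thus

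$$\tilde P:=\begin{pmatrix}P&k\\k^T&M\beta_y\end{pmatrix}\ge0,$$

and its $\chi$-coefficient is positive definite for large $M$.

Let $\tilde P'$ be given by (3.1), with upper left block $P'$ and off-diagonal column $k'$. Like $\tilde P$, it annihilates $(v_i,0)$ at $p_i$ and $(0,0,1)$ at $y$. So (3.5) holds for $P'$.

The mapping $k'+P'\xi$ is affine and orthogonal to $v_i$ at $p_i$. It is therefore a multiple of $m$. Since $k'(y)=0$, we conclude that $D(y)G\xi$ is a multiple of $m(y)$.

Suppose $D(y)\ne0$. Then $G\xi$ and $P(y)\xi$ are both orthogonal to $\nu(z_y)$. So the binary cubic form

$$\det\big(G\nu(z),\ \ell(z)\nu(z)\big)$$

vanishes at $z_y$. It also vanishes at the three vectors $z_{p_i}$, so it is identically zero. The two components of $G\nu$ are independent linear forms. Hence $\ell(z)\nu(z)=\lambda(z)G\nu(z)$ for a linear form $\lambda$.

It follows that $\chi$ agrees with the affine function $\lambda$ at $p_1,p_2,p_3$. This contradicts the independence found in Step 1. Thus $D$ vanishes at all good points, and hence on $\Sigma$.

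*Step 5: conclusion.* The function $D$ is affine on each component of $I\setminus\Sigma$, so it vanishes on the convex hull of $\Sigma$. Since $\Sigma$ has at least three points, $D$ is the only element of $\varphi+\operatorname{span}\{1,x,\chi\}$ that vanishes on $\Sigma$. In particular, it does not depend on the point of nondifferentiability used in Step 3.

Suppose $D$ is not zero to the right of $\Sigma$. Then $x_0=\max\Sigma$ exists, and $D$ is a nonzero multiple of $x-x_0$ beyond it. So $\chi$ is not differentiable at $x_0$. Performing Step 3 at $x_0$ produces a point $p_2>x_0$ of $\bar I$ with $D(p_2)=0$, a contradiction. The left side is treated in the same way. Hence $D=0$. □

To pass from functions to operator-valued mappings, we need the following lemma.

**Lemma 3.3.** *Let $f,g:I\to Y$ form an additive pair. Let $V:\mathbb C^n\to H$ be linear, and suppose that $V^*(f+g)V-\chi\mathbf 1$ is affine for some non-affine convex function $\chi$. Then $(V^*fV,V^*gV)$ is additive.*

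*Proof.* The mapping $V$ is injective. After subtracting an affine mapping, we may thus assume that $F:=f+g$ satisfies $V^*FV=\chi\mathbf 1$ with $\chi\ge c(1+|x|)$. Let $\ell_0\le\chi\mathbf 1$ be affine, let $\theta\in(0,1)$, and write $\ell:=\theta\ell_0=xT_1+T_0$.

It suffices to find $\tilde\ell\in\mathcal A(F)$ with $V^*\tilde\ell V=\ell$. We can then split $\tilde\ell$, compress, and let $\theta\to1$.

For $x_1<x_2$ in $I$, let $B_i$ be the right derivative of $F$ at $x_i$ in the weak operator topology, and write $V^*B_iV=b_i\mathbf 1$. Let $F_0\le F$ agree with $F$ on $[x_1,x_2]$ and continue affinely with slopes $B_1$ and $B_2$. If $x_1,x_2$ are close enough to the ends of $I$, then:

- $b_1<b_2$;
- $T_1\le b_2\mathbf 1$ if $I$ is unbounded above, and $T_1\ge b_1\mathbf 1$ if $I$ is unbounded below;
- $V^*F_0V-\ell\ge c\mathbf 1$ on $I$.

Indeed, $\chi\mathbf 1-\ell\ge(1-\theta)\chi\mathbf 1$. At $+\infty$, the slope of $\ell_0$ is at most $\lim\chi'_+>0$. At a finite right end, the slope of $V^*F_0V-\ell$ beyond $x_2$ stays bounded below, while the remaining length tends to zero. The left end is symmetric.

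Put $W=V^*(B_2-B_1)/(b_2-b_1)$. Then $WV=\mathbf 1$ and $(b_2-b_1)W^*W\le B_2-B_1$. Let $\tilde T=B_1+W^*(T_1-b_1\mathbf 1)W$. It satisfies $V^*\tilde TV=T_1$. Moreover, $\tilde T\le B_2$ if $I$ is unbounded above, and $\tilde T\ge B_1$ if $I$ is unbounded below.

Let $\Pi$ be the orthogonal projection onto $(\operatorname{ran}V)^\perp$, and put

$$\tilde\ell=x\tilde T+W^*T_0W-M\Pi.$$

Cut off the unbounded tails of $I$ at $x_1$ and $x_2$. On the remaining interval, $F_0-x\tilde T$ is bounded and the compression of $F_0-\tilde\ell$ to $\operatorname{ran}V$ is uniformly positive definite. So $\tilde\ell\le F_0$ there for large $M$. The slope inequalities extend this to the tails. □

*Proof of Theorem 3.2.* In a dependent pair, either one mapping is affine, or $g=\lambda f$ modulo an affine mapping with $\lambda>0$. In both cases (2.2) is immediate, also after amplification. Together with Theorem 3.1, this proves sufficiency.

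Now let $(f,g)$ be completely additive and not dependent. Let $\Omega$ be the cone of functionals $\omega=\sum_{i\le r}\langle\,\cdot\,v_i,v_i\rangle$. Apply Lemma 3.3 to an amplification, with $Vu=(\sum v_i\otimes e_i)\otimes u$, where $(e_i)$ is the standard basis of $\mathbb C^r$. It shows that $(\omega\circ f,\omega\circ g)$ is completely additive; this is trivial if their sum is affine. By Propositions 3.1 and 3.2, each such pair is dependent or consists of operator convex functions.

Let $f_\sigma,g_\sigma\in K$ be the second divided differences at a triple $\sigma$ of distinct points. The pair $(\omega\circ f,\omega\circ g)$ is dependent if and only if

$$\omega(f_\sigma)\omega(g_{\sigma'})=\omega(f_{\sigma'})\omega(g_\sigma)\qquad\text{for all }\sigma,\sigma'.\tag{3.10}$$

*Case 1: (3.10) fails for some $\omega_0\in\Omega$.* For each $\omega\in\Omega$, it then fails for $\omega+t\omega_0$, except for finitely many $t>0$. Letting $t\to0$ shows that $\omega\circ f$ and $\omega\circ g$ are operator convex, as required.

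*Case 2: (3.10) holds on $\Omega$.* Being a polynomial identity, it holds on the linear span of $\Omega$.

Suppose that $f_\sigma$ and $g_\sigma$ were linearly dependent for every $\sigma$, and write $f_\sigma=\lambda_\sigma(f_\sigma+g_\sigma)$. By (3.10), $\lambda_\sigma$ would be the same for all $\sigma$ with $f_\sigma+g_\sigma\neq0$. Then $(f,g)$ would be dependent.

So $a=f_\sigma$ and $b=g_\sigma$ are independent for some $\sigma$. By (3.10), each $(f_{\sigma'},g_{\sigma'})$ is then a multiple of $(a,b)$. Hence, modulo affine mappings, $f=\chi a$ and $g=\chi b$ for a non-affine convex function $\chi$. It remains to show that $\chi$ is operator convex.

The ratio $\langle av,v\rangle/\langle(a+b)v,v\rangle$ takes two different values. On the span of two corresponding vectors, $a+b$ is positive definite. Simultaneous diagonalization gives $V_0:\mathbb C^2\to H$ with

$$V_0^*(a+b)V_0=\mathbf 1,\qquad V_0^*aV_0=\operatorname{diag}(\lambda_1,\lambda_2),\qquad0\le\lambda_1<\lambda_2\le1.$$

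Every $X\in\mathbb H_n$ with spectrum in $[\lambda_1,\lambda_2]$ is an isometric compression of $\operatorname{diag}(\lambda_1,\lambda_2)\otimes\mathbf 1_n$. By Lemma 3.3, $(\chi X,\chi(\mathbf 1-X))$ is additive.

Fix $A$, and put $p(G)=\operatorname{val}(\chi G,A)$ and $\lambda=(\lambda_1+\lambda_2)/2$. By congruence and Lemma 2.2, for $G$ positive definite and $E\in\mathbb H_n$ small,

$$p(G)=p(\lambda G+E)+p((1-\lambda)G-E).$$

The function $p$ is concave and positively homogeneous. This equality therefore makes it affine near $G$ on every line through $G$. Hence it is affine on the positive definite cone.

The affine function $G\mapsto\operatorname{tr}(G\chi(A))-p(G)$ is nonnegative on that open cone. It vanishes at $G=\mathbf 1$, by the scalar Jensen inequality applied to each vector of an orthonormal eigenbasis of $A$. So it vanishes identically, and $\chi$ is operator convex by Lemma 2.2 (ii). □

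**Corollary 3.1.** *Let $\dim H=\infty$, and let $\varphi,\psi:I\to\mathbb R$ be convex. Then $\varphi\mathbf 1$ and $\psi\mathbf 1$ satisfy (1.1) if and only if $\varphi,\psi$ are dependent or both operator convex. For $I=\mathbb R$, they satisfy (1.1) if and only if they are dependent.*

*Proof.* Since $H\otimes\mathbb C^n\cong H$, additivity and complete additivity coincide for this pair. Apply Theorem 3.2 and Example 2.1. □

**Example 3.1.** Let $\dim H=\infty$ and $I=(1,2)$. Formula (1.1) holds for $x^2\mathbf 1$ and $x^{-1}\mathbf 1$. It fails for $x^2\mathbf 1$ and $x^4\mathbf 1$, although both mappings are polynomial and strongly convex on $I$.

In several variables, the operator convex alternative disappears when the Hessian is nondegenerate.

**Theorem 3.3.** *Let $\dim H\ge2$ and $d\geq2$. Let $\varphi,\psi$ be convex $C^2$ functions on an open convex subset of $\mathbb R^d$, and suppose that $\chi=\varphi+\psi$ has a positive definite Hessian everywhere. Then $(\varphi\mathbf 1,\psi\mathbf 1)$ is additive if and only if it is dependent.*

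*Proof.* Only necessity needs proof. Taking direct sums with a scalar minorant and compressing, we may assume $H=\mathbb C^2$.

Move a given point to $0$ and subtract the tangents there. In suitable linear coordinates, $t^{-2}\varphi(tx)\to\sum\lambda_ix_i^2$ and $\chi_t(x):=t^{-2}\chi(tx)\to|x|^2$ locally uniformly as $t\to0$. With $\zeta=x_1+ix_2$, put

$$\ell(x)=-\begin{pmatrix}1&2\zeta\\2\bar\zeta&1\end{pmatrix}\le(2|x|-1)\mathbf 1.$$

For $\delta>0$ and small $t$, we have $\ell-\delta\mathbf 1\le\chi_t\mathbf 1$. This follows from uniform convergence for $|x|\le3$, and from convexity for $|x|\ge3$. Splitting and passing to the limit, we obtain an affine $\ell'$ with

$$0\le P':=\Big(\sum\lambda_ix_i^2\Big)\mathbf 1-\ell'\le|x|^2\mathbf 1-\ell.$$

On the unit circle of the $(x_1,x_2)$-plane, the right side annihilates $(1,-\bar\zeta)$. Hence $P'_{12}=\zeta P'_{11}$ there. Comparing the Fourier coefficients of $\zeta^3$ gives $\lambda_1=\lambda_2$. In the same way all the $\lambda_i$ coincide.

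Thus $\nabla^2\varphi=\lambda(x)\nabla^2\chi$ everywhere. The $C^1$ mapping $\nabla\varphi\circ(\nabla\chi)^{-1}$ has a scalar derivative, so locally its $i$th component depends only on the $i$th variable. Since $d\ge2$, the scalar $\lambda$ is constant. □

### 3.2 Composition

The interpolation argument also gives a composition rule. We identify $L(\mathbb R,Y)$ with $Y$.

**Theorem 3.4.** *Let $f:I\to Y$ be a Kraus mapping and $h:I\to\mathbb R$ an operator convex function. Let $g:(-\infty,b)\to Y$, with $b\le\infty$, be a nondecreasing Kraus mapping. Then (1.2) holds for all $\varepsilon\in K$ at every $\bar x\in I$ with $h(\bar x)<b$.*

*Proof.* Let $J=\{x\in I:h(x)<b\}$, and let $\mathcal S$ be the union of the sets $\mathcal A(f)+\mathcal A(a\circ h)$ over $a\in\mathcal A(g)$. As in Lemma 2.1, the assertion is equivalent to $\mathcal S=\mathcal A(f+g\circ h)$. For a splitting $\ell=\ell_1+\ell_2$, the three errors are the values at $\bar x$ of $f-\ell_1$, $a\circ h-\ell_2$ and $(g-a)\circ h$.

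Since $g$ is nondecreasing on a left half-line, each $a\in\mathcal A(g)$ has its slope in $K$. Hence $a\circ h$ is a Kraus mapping. On $J$ we have

$$\ell-f\le\ell_2\le a\circ h\le g\circ h,$$

and $a(h(\bar x))\le a(z)\le g(z)$ for $h(\bar x)<z<b$. These inequalities bound $a$, $\ell_1$ and $\ell_2$. As in Theorem 3.1, we may thus assume $\dim H<\infty$, and then the convex set $\mathcal S$ is closed.

Given a basis and nodes $\lambda_j\in J$, choose $a\in\mathcal A(g)$ interpolating $g$ at the nodes $h(\lambda_j)$. Then interpolate $f$ and $a\circ h$ at the $\lambda_j$. This gives an interpolant of $f+g\circ h$ in $\mathcal S$.

Stability needs checking only at an endpoint of $J$ that lies in $I$, say the right endpoint $\beta$. There $h(\beta)=b$, $h'(\beta)>0$ and $x-\beta\le(h(x)-b)/h'(\beta)$. For $B\in K$, we may therefore add $(x-\beta)B$ to $\ell_2$ and $(z-b)B/h'(\beta)$ to $a$. Lemma 3.1 (ii) completes the proof. □

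## 4 Application to a vector set optimization problem

Let $F:\mathbb R\rightrightarrows Y$ and let $S$ be a closed interval. Consider the problem

$$(\mathrm P_S)\quad\begin{cases}\operatorname{Min}F(x),\\x\in S.\end{cases}$$

As in [1], a pair $(\bar x,\bar y)\in\operatorname{gr}F$ with $\bar x\in S$ is a *strong $\varepsilon$-minimum* if $\bar y\le y+\varepsilon$ for all $y\in F(S)$. Put

$$N^v_\varepsilon(\bar x,S):=\{T\in Y:(x-\bar x)T\le\varepsilon,\ \forall x\in S\}.$$

**Theorem 4.1.** *Let $F$ be generated by a Kraus mapping $f:I\to Y$, and assume $I\cap\operatorname{int}S\neq\emptyset$. Let $(\bar x,\bar y)\in\operatorname{gr}F$ with $\bar x\in S$, and let $\varepsilon\in K$. Then $(\bar x,\bar y)$ is a strong $\varepsilon$-minimum of $(\mathrm P_S)$ if and only if there are $\varepsilon_1,\varepsilon_2\in K$ with*

$$\varepsilon_1+\varepsilon_2=\varepsilon,\qquad0\in\partial^s_{\varepsilon_1}F(\bar x,\bar y)+N^v_{\varepsilon_2}(\bar x,S).\tag{4.1}$$

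*Proof.* Sufficiency follows by adding the two defining inequalities.

Conversely, the constant $\bar y-\varepsilon$ minorizes $f+g$, where $g$ is the zero mapping on $\operatorname{int}S$. By Theorem 3.1, it equals $\ell_1+\ell_2$ with $\ell_1\le f$ on $I$ and $\ell_2\le0$ on $S$. Take $\varepsilon_1=\bar y-\ell_1(\bar x)$ and $\varepsilon_2=-\ell_2(\bar x)$. □

For scalar objectives and their linear perturbations, operator convexity is also necessary.

**Theorem 4.2.** *Let $\dim H=\infty$ and let $\varphi:I\to\mathbb R$ be convex. Suppose that, for every $\varepsilon\in K$, condition (4.1) holds at every strong $\varepsilon$-minimum of every problem $(\mathrm P_S)$ with $F(x)=\{\varphi(x)\mathbf 1-xT\}$, $T\in Y$, and $S=[\alpha,\infty)$, $\alpha\in I$. Then $\varphi$ is operator convex.*

*Proof.* We may assume that $\varphi$ is not affine and that $\varphi\ge c(1+|x|)$. Argue as in Lemma 2.1, use $H\otimes\mathbb C^n\cong H$, and apply a congruence. The hypothesis then gives the following property for every positive definite matrix $G$.

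(E) If $\ell$ is affine and $\ell\le\varphi G$ on $I\cap[\alpha,\infty)$, there is $\ell'\in\mathcal A(\varphi G)$ with $\ell'\ge\ell$ on $[\alpha,\infty)$.

We claim that for $\lambda_1<\dots<\lambda_n$ in $I$ and $\delta>0$, some $\ell'\in\mathcal A(\varphi G)$ satisfies $\ell'(\lambda_j)_{jj}>\varphi(\lambda_j)G_{jj}-\delta$ for all $j$. For $n=1$, take a supporting line.

For $n>1$, let $G_0$ be the lower right block of $G$ of order $n-1$, and let $u$ be the column below $G_{11}$. Let $\ell_0$ be given by induction for $G_0$ and $\lambda_2,\dots,\lambda_n$. Multiplying it by a number slightly less than one, we may assume $\varphi G_0-\ell_0\ge c\varphi\mathbf 1$. Put

$$\ell(x)=\begin{pmatrix}\varphi(\lambda_1)G_{11}-M(x-\lambda_1)&\varphi(\lambda_1)u^*\\\varphi(\lambda_1)u&\ell_0(x)\end{pmatrix}.$$

Let $x\ge\lambda_1$ in $I$, and fix a large constant $R$.

If $|\varphi(x)-\varphi(\lambda_1)|>R(x-\lambda_1)$, then convexity and the local Lipschitz property give $\varphi(x)\ge cR(1+|x|)$. In that case $\ell(x)\le\varphi(x)G$ for every $M\ge0$.

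At all other points, the Schur complement of the lower right block of $\varphi G-\ell$ is at least

$$(M-RG_{11})(x-\lambda_1)-CR^2(x-\lambda_1)^2/\varphi(x).$$

This is nonnegative for large $M$. Property (E) with $\alpha=\lambda_1$ now proves the claim.

By Lemma 2.2 (i), $\operatorname{val}(\varphi G,A)=\operatorname{tr}(G\varphi(A))$ for $A=\operatorname{diag}(\lambda_j)$. Unitary conjugation and continuity extend this to all $A$ with spectrum in $I$. Lemma 2.2 (ii) concludes the proof. □

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $Y$, $K$ | Self-adjoint operators on $H$, positive operators on $H$ |
| $\mathbb H_n$ | Hermitian matrices of order $n$ |
| $\partial^s_\varepsilon F(\bar x,\bar y)$ | Approximate strong subdifferential |
| $N^v_\varepsilon(\bar x,S)$ | Set of $\varepsilon$-normal vectors |
| $\mathcal A(f)$ | Affine minorants of $f$ |
| $\operatorname{val}(F,A)$ | Infimum of the cost $F$ over the resolutions of $A$ |
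| $\Sigma$ | Points near which $\chi$ is not affine |

## References

[1] E. Echchaabaoui, M. Laghdir, Approximate strong subdifferential calculus for convex set-valued mappings and applications to set optimization, *Graduate Journal of Mathematics*, vol. 10, no. 1, pp. 39–55, 2025.

[2] M. Théra, Subdifferential calculus for convex operators, *Journal of Mathematical Analysis and Applications*, vol. 80, pp. 78–91, 1981.

[3] M. Laghdir, A. Rekouane, A note on subdifferential of composed convex operator, *International Journal of Mathematical Analysis*, pp. 1999–2008, 2014.

[4] R. V. Kadison, Order properties of bounded self-adjoint operators, *Proceedings of the American Mathematical Society*, vol. 2, pp. 505–510, 1951.

[5] A. D. Ioffe, A new proof of the equivalence of the Hahn–Banach extension and the least upper bound properties, *Proceedings of the American Mathematical Society*, vol. 82, pp. 385–389, 1981.

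[6] M. V. Dolgopolik, Subdifferentials of convex matrix-valued functions, arXiv:2307.15856.

[7] F. Kraus, Über konvexe Matrixfunktionen, *Mathematische Zeitschrift*, vol. 41, pp. 18–42, 1936.

[8] J. Bendat, S. Sherman, Monotone and convex operator functions, *Transactions of the American Mathematical Society*, vol. 79, pp. 58–71, 1955.

[9] F. Hansen, G. K. Pedersen, Jensen's operator inequality, *Bulletin of the London Mathematical Society*, vol. 35, pp. 553–564, 2003.

[10] K. Matsumoto, A new quantum version of $f$-divergence, in: *Reality and Measurement in Algebraic Quantum Theory*, Springer Proceedings in Mathematics and Statistics, vol. 261, pp. 229–273, 2018.

[11] G. Wittstock, Ein operatorwertiger Hahn–Banach Satz, *Journal of Functional Analysis*, vol. 40, pp. 127–150, 1981.

[12] S. Winkler, The non-commutative Legendre–Fenchel transform, *Mathematica Scandinavica*, vol. 85, pp. 30–48, 1999.

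[13] E. Evert, J. W. Helton, Arveson extreme points span free spectrahedra, *Mathematische Annalen*, vol. 375, pp. 629–653, 2019.
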